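# Alternating Linear Programming Solves Volume Minimization: Sharp Thresholds for Global Convergence, With and Without Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volume minimization (VolMin) identifies the factors of a simplex-structured matrix without pure pixels. This guarantee concerns the global minimizer of a nonconvex problem, whereas the algorithms in use perform local search. We prove that a standard one, alternating linear programming, returns the true factors from every nonsingular initialization. It suffices that no material averages more than 2/3 and that the data hull contains every mixture in which each material is at most α times its average abundance, for some α > 3. For K materials, a normalized purity level above √(2/(K−1)) also suffices; this is √2 times the identifiability threshold. Both constants are sharp. By contrast, spurious local minimizers can occur at every purity level below one. Under a somewhat stronger condition, O(K²) updates suffice in expectation. A modified update keeps the same thresholds in the presence of arbitrary outliers, and a perturbed version is stable under small noise.

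## 1 Introduction

In hyperspectral unmixing and topic mining, each data vector is modeled as a convex combination of K unknown basis vectors. VolMin estimates the basis by the smallest simplex that encloses the data [2]. Fu *et al.* [3] and Lin *et al.* [4] proved that this simplex is the true one when the coefficients are sufficiently scattered. Barbarino *et al.* [5] recently proved stability under noise. These results describe global minimizers.

Much less is known about what VolMin algorithms return. Common methods use alternating linear programming (ALP) [6, 8, 9], successive convex approximation [7], or inexact block coordinate descent [1]. Their convergence results, such as [1, Proposition 1], concern stationary points, and good initialization is recommended in practice.

Global guarantees exist in other settings. They hold with pure pixels [10, 11], under subset separability [12], and for uniformly distributed coefficients [13]. The inscribed-ellipsoid method [14] is exact under sufficient scattering, but it first enumerates the facets of the data hull. To our knowledge, no local search method for VolMin has been proved to converge globally without pure pixels.

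Outliers are a second difficulty, emphasized by Fu, Huang, Yang, Ma and Sidiropoulos [1]. They can corrupt both the dimension reduction and the enclosing simplex. The reweighting algorithm of [1] handles them well in experiments, but has no recovery guarantee.

**Contributions.** We determine how spread out the data must be for ALP to be guaranteed to find the true factors. For materials with equal average abundances, the worst-case thresholds are as follows. A *cap* g means that the data hull contains all mixtures with no abundance above g.

| Guarantee | Cap | Purity level |
|---|---|---|
| The global minimizer is correct [3, 4] | > 2/K | > 1/√(K−1) |
| ALP is correct from every start (Theorems 1, 2) | > 3/K | > √(2/(K−1)) |
| Every local minimizer is correct (Proposition 1) | 1 | 1 |

The convergence theorem is deterministic and also covers unequal averages. We bound the number of updates, give an optimality test for the output of other algorithms, and extend the results to outliers and small noise. The results concern ALP, not the reweighting algorithm of [1]. We report no experiments.

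*Notation*: $\Delta$ is the unit simplex in $\mathbb R^K$, and $e_1,\dots,e_K$ are its vertices, called unit vectors. The all-one vector is $\mathbf 1$, and $\mathbf 1_T$ is the indicator of a set $T$. Vector inequalities and the product $\circ$ are entrywise.

## 2 The VolMin Criterion and Its Local Minimizers

### 2.1 Background

Consider the model
$$x[\ell]=As[\ell],\qquad s[\ell]\in\Delta,\qquad \ell=1,\dots,L,\tag{1}$$
or $X=AS$, where $A\in\mathbb R^{M\times K}$ and $S$ have rank $K\ge3$. We assume that a row of ones has been appended to the data. The last row of $A$ is then $\mathbf 1^T$, so it suffices to recover the columns of $A$ up to scaling.

The classical criterion is
$$\min_{B,C}\ \det(B^TB)\quad\text{s.t.}\quad X=BC,\quad C\ge0,\quad \mathbf 1^TC=\mathbf 1^T.\tag{2}$$
A second form uses a *reference point* $\bar x=A\nu$, where $\nu\in\Delta$ is strictly positive:
$$\min_{B,C}\ \det(B^TB)\quad\text{s.t.}\quad X=BC,\quad C\ge0,\quad B\mathbf 1=\bar x.\tag{3}$$
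The default reference is the data mean. Then $\nu$ lists the average abundances, and (3) is the row-normalized criterion of [9].

Put $\bar A=A\,\mathrm{Diag}(\nu)$ and $\bar S=\mathrm{Diag}(\nu)^{-1}S$. Both problems amount to maximizing $|\det Q|$:

- In (2), $B=AQ^{-1}$, with $QS\ge0$ and $\mathbf 1^TQ=\mathbf 1^T$.
- In (3), $B=\bar AQ^{-1}$, with $Q\bar S\ge0$ and $Q\mathbf 1=\mathbf 1$.

A solution is *correct* if $Q$ is a permutation matrix. Throughout, $q_i^T$ is row $i$ of $Q$, and $r_i$ is column $i$ of $R=Q^{-1}$.

**Definition 1.** The matrix $S$ is *α-spread about ν* if
$$\{s\in\Delta: s\le\alpha\nu\}\subseteq\mathrm{conv}(S).$$
It is *γ-scattered about ν* if
$$\{x\ge0:\|x\|_2\le\gamma\,\mathbf 1^Tx\}\subseteq\mathrm{cone}(\bar S).$$

For $\nu=\mathbf 1/K$, the second property is the purity condition of [4] and [1, Theorem 2]. It gives identifiability when $\gamma>1/\sqrt{K-1}$. The inscribed ball of $\Delta$ has coordinates at most $2/K$, so in this case $\alpha>2$ also gives identifiability.

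For any $\nu$, the value $\alpha=2$ is insufficient. The set $\{s\in\Delta:s\le2\nu\}$ is symmetric about $\nu$, so a reflected simplex explains it equally well.

### 2.2 Local Minimizers

Problems (2) and (3) can have spurious local minimizers unless pure pixels are present.

**Proposition 1.**

*(i) If every $e_j$ is a column of $S$, then every local minimizer of (2) or (3) is correct.*

*(ii) Let $2/K<g<1$ and $\nu=\mathbf 1/K$, and suppose $\mathrm{conv}(S)=\{s\in\Delta:s\le g\mathbf 1\}$. Then $S$ is $g$-scattered, yet both problems have an incorrect strict local minimizer.*

The proof is in Appendix A. It is elementary, and part (ii) rests on the role of facet centroids identified by Klee [15]. The proposition shows that, without pure pixels, a global convergence proof needs more than stationarity.

## 3 Global Convergence of Alternating Linear Programming

### 3.1 The Algorithm

Let $U$ be an orthonormal basis of $\mathrm{range}(A)$, and set $W=(U^TB)^{-1}$. Problem (3) maximizes $|\det W|$ over matrices whose rows lie in the polytope
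$$\mathcal P=\{w: w^TU^TX\ge0,\ w^TU^T\bar x=1\}.$$
Replacing row $i$ by $w^T$ multiplies $\det W$ by $c^Tw$, where $c$ is column $i$ of $W^{-1}$. This gives the algorithm of [8, 9], which descends from [6].

**Algorithm 1 (ALP).** Start from any nonsingular $W$.

1. To update row $i$, find a vertex $w$ of $\mathcal P$ that maximizes $|c^Tw|$. This takes two linear programs.
2. In the first pass, replace each row in turn by its update.
3. Afterwards, keep revisiting every row, in any order. Replace a row only if $|c^Tw|>1$.
4. When no row can be replaced, return $B=UW^{-1}$.

### 3.2 Sharp Thresholds

Our main result is the following.

**Theorem 1.** *Suppose that one of the following holds:*

*(i) $S$ is $\alpha$-spread about $\nu$ for some $\alpha>3$, and $\max_j\nu_j\le2/3$;*

*(ii) $S$ is $\gamma$-scattered about $\nu$ for some $\gamma>\sqrt{2/(K-1)}$.*

*Then, from every nonsingular initialization, ALP stops after finitely many updates at a correct solution.*

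Neither constant can be improved, even though the examples below are identifiable.

**Theorem 2.** *In each of the following cases, there is a matrix $S$ with mean column $\nu=\mathbf 1/K$ on which ALP can stop at an incorrect solution:*

*(i) $K\ge5$, and $S$ is $\alpha$-spread with $\alpha=K/\lceil K/3\rceil$;*

*(ii) a Hadamard matrix of order $K+1$ exists, and $S$ is $\gamma$-scattered for any prescribed $\gamma$ with $1/\sqrt{K-1}<\gamma<\sqrt{2/(K-1)}$.*

*In case (ii), and in case (i) when $3\nmid K$, ALP fails on an open set of initializations, however ties are broken.*

The proofs are in Appendices B and C. The key observation is that each update considers both signs of $c^Tw$. At termination, this gives the two-sided bound $\|r_i\|_\infty\le1$, familiar from barycentric spanners [16]. Stationarity gives only $r_i\le\mathbf 1$. From the two-sided bound we construct mixtures that no incorrect facet can accommodate.

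**Remark 1.** Condition (i) covers highly mixed data. With equal averages, no abundance needs to be much larger than $3/K$, and the purity level can be as low as $(1+O(1/K))/\sqrt{K-1}$. With rare materials, $\mathrm{conv}(S)$ need not even contain the center of $\Delta$. For comparison, the capped simplex sampled in the simulations of [1] has $\alpha=0.85K$.

The restriction $\max_j\nu_j\le2/3$ is also natural. If $\nu_j>1-1/\alpha$, the capped set does not touch the facet $s_j=0$.

### 3.3 Number of Updates

**Theorem 3.** *Let $K\ge8$, and let $S$ be $\alpha$-spread about $\nu$ with $\alpha\min_j\nu_j\ge8/K$. After the first pass, choose rows independently and uniformly at random. Then ALP reaches a correct solution within $6K^2$ further updates in expectation, and stays there.*

The bound does not depend on $L$, $M$, the conditioning of $A$, or the initialization. The proof is in Appendix D. We do not claim that the constant 8 is sharp.

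Similar estimates give a test for the classical criterion (2). It applies to a feasible output of any algorithm and needs no reference point.

**Proposition 2.** *Let $K\ge8$, and suppose that $\mathrm{conv}(S)$ contains $\{s\in\Delta:s\le(8/K)\mathbf 1\}$. A feasible $B$ for (2) is correct if and only if*

*(a) every facet of $\mathrm{conv}(B)$ contains a facet of $\mathrm{conv}(X)$, and*

*(b) the $2K$ vectors $B(\mathbf 1\pm e_i)$ lie in $\mathrm{cone}(X)$.*

The proof is in Appendix E. The minus signs in (b) are Klee's centroid condition [15]. The plus signs exclude the spurious minimizers of Proposition 1.

## 4 Robust VolMin via ALP

Now let $X$ contain the columns of $AS$ and at most $N_o$ further columns, of arbitrary position and magnitude.

### 4.1 Update of the Rows

For a set $D$ of deleted columns, define
$$\mathcal P_D=\{w: w^TU^Tx[\ell]\ge0\ \text{for }\ell\notin D,\quad w^TU^T\bar x\le1\}.$$
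Order vectors by $c^Tw$, breaking ties lexicographically. Let $w_D$ be the largest point of $\mathcal P_D$.

A *basis* is a set of at most $K$ retained columns whose constraints, together with the last inequality, already force the same maximum. A basis exists and can be computed by linear programming. Deleting basis constraints is a standard device in optimization with violated constraints; see [17]. We use two updates.

- **Exhaustive update.** Take the largest $w_D$ over $|D|\le N_o$. This takes polynomial time for fixed $K$.
- **Peeling update.** Start with $D=\emptyset$. Add a basis of $w_D$ to $D$, and do this $N_o$ times in all. Take the final $w_D$. This takes polynomial time in all parameters.

Each update is run for both $c$ and $-c$, and the result with the larger $|c^Tw|$ is used in Algorithm 1.

**Theorem 4.** *Let $U$ and $\bar x=A\nu$ be given. Put $d=N_o$ for the exhaustive update and $d=KN_o$ for the peeling update. Suppose that the hypothesis of Theorem 1, or of Theorem 3, holds with the same parameters after deleting any $d$ columns of $S$. Then the conclusion of that theorem holds for every choice of outliers.*

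**Remark 2.** No method can work with $d=N_o-1$. Let $S$ consist of $N_o$ copies of the identity, and add $N_o$ copies of a slightly displaced vertex. The two resulting explanations of the data are indistinguishable.

### 4.2 The Subspace and the Reference Point

Both inputs can be obtained in the original data domain. The *leverage* of a column $x$ of $X$ is $x^T(XX^T)^\dagger x$. As in Dunagan and Vempala [18], repeatedly delete a column whose leverage in the current matrix exceeds a threshold $\tau$.

**Lemma 1.** *Suppose that all columns of $S$ have leverage at most $\tau$, that $N_o\tau<1$, and that $\delta=N_o\tau/\sqrt{1-N_o\tau}<1$. Then no inlier is deleted, and the surviving columns span exactly $\mathrm{range}(A)$. Their mean is $A\nu$, where $\nu\in\Delta$ and $0<\nu\le(1+\delta)\nu^0$, with $\nu^0=S\mathbf 1/L$.*

Theorem 4 and Lemma 1 are proved in Appendix F. Together they give exact recovery from the corrupted data, from every initialization. It suffices that $(1+\delta)\max_j\nu^0_j\le2/3$, and that $S$ stays $\alpha$-spread about $\nu^0$ after any $d$ deletions, for some $\alpha>3(1+\delta)$.

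### 4.3 Noise

Noise can turn ties between vertices into near-ties, so we perturb the objective. Suppose that the data have been reduced to $M=K$, and take $U=I$. Let the inliers be $As[\ell]+v[\ell]$, with $\|\bar A^{-1}v[\ell]\|_\infty\le\epsilon$. Let $\kappa$ bound the condition number of $\bar A$.

Set $N=C_0K^3$ for a large absolute integer $C_0$, and make three changes to the algorithm:

1. Add $\epsilon\bar x$ to every column.
2. In each update, use the objective $c+\xi\|c\|_2u$. Here $u$ is drawn uniformly from the unit ball, and $\xi=1/(10N\kappa\sqrt K)$.
3. After the first pass, perform $N$ updates of random rows, accepting each when $|c^Tw|\ge1-1/N$.

**Proposition 3.** *Assume the hypothesis of Theorem 3, in the form of Theorem 4 if there are outliers. There is an absolute constant $c_0>0$ such that the following holds when $\epsilon\le c_0K^{-11}\kappa^{-2}$. With probability at least $0.9$, the final matrix $W\bar A$ differs from a permutation matrix by $O(K^{10}\kappa^2\epsilon)$ in the $\ell_1$ norm of each row.*

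The proof is in Appendix G. The error is linear in the noise, and the powers of $K$ are not optimized.

## 5 Conclusion

Alternating linear programming solves VolMin globally well beyond the pure-pixel case, although the criterion has spurious local minimizers there. We found the sharp thresholds under two measures of spread, and showed that they persist with arbitrary outliers. Two questions remain open. One is whether polynomially many updates suffice all the way down to these thresholds. The other is whether a polynomial-time update can avoid the factor $K$ in $d=KN_o$.

## Appendix

### A. Proof of Proposition 1

(i) The matrix $Q$ ranges over a product of simplices, one for each column in (2) and one for each row in (3). Consider the smallest face that contains a local maximizer $Q$ of $|\det|$.

The determinant is affine in each factor, so it is harmonic on this face. It has a local extremum in the relative interior, and is therefore constant on the face. Its nonzero value is then the determinant of a zero-one matrix, so $|\det Q|\ge1$. Hadamard's inequality now forces $Q$ to be a permutation matrix.

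(ii) The matrix $S$ is $g$-scattered because $\|s\|_\infty\le\|s\|_2$. Let
$$Q_0=\frac{g\mathbf 1\mathbf 1^T-I}{Kg-1}.$$
It is feasible for both problems, and $|\det Q_0|=(Kg-1)^{1-K}<1$.

The vector $Q_0^{-1}(\mathbf 1-e_i)$ has one entry $g(K-1)$ and all others $1-g$, so it is strictly positive. Hence there is $\rho>0$ such that $Q_0^{-1}(\mathbf 1-e_i+u)\in\mathrm{cone}(S)$ whenever $u_i=0$ and $\|u\|_\infty\le\rho$.

Let $(I+E)Q_0$ be feasible. Applying its $i$th row to these vectors gives
$$\sum_{k\ne i}E_{ik}\ge\rho\sum_{k\ne i}|E_{ik}|.$$
Put $\omega=\sum_{i\ne k}|E_{ik}|$. Either $\mathbf 1^TE=0$ or $E\mathbf 1=0$, so $\sum_i|E_{ii}|\le\omega$ and $\mathrm{Tr}\,E\le-\rho\omega$. Thus $\det(I+E)\le1-\rho\omega+O(\omega^2)<1$ for small $E\ne0$. ∎

### B. Proof of Theorem 1

We work with $Q=WU^T\bar A$. In these coordinates the polytope is $\{q:q^T\bar S\ge0,\ \mathbf 1^Tq=1\}$, and an update maximizes $|r_i^Tq|$. By hypothesis, $\mathrm{cone}(\bar S)$ contains
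$$\mathcal K=\{x\ge0:\|x\|_\infty\le\alpha\,\nu^Tx\}\quad\text{or}\quad\mathcal K=\{x\ge0:\|x\|_2\le\gamma\,\mathbf 1^Tx\},$$
in cases (i) and (ii) respectively. We use only the following facts about the updates.

**Property 1.** *The updates take values in a finite set. Every update $q$ of row $i$ satisfies:*

*(a) $\mathbf 1^Tq=1$, and $q^Tx\ge0$ for all $x\in\mathcal K$;*

*(b) $q$ is a unit vector or has a negative entry;*

*(c) $|r_i^Tq|\ge\|r_i\|_\infty$.*

Parts (b) and (c) hold because the polytope contains $\Delta$ and $q$ is an optimal vertex.

**Lemma 2.** *Let $q$ satisfy (a) and have a negative entry. If $x\ge0$ satisfies the norm inequality defining $\mathcal K$ strictly, then $q^Tx>0$.*

*Proof*: Suppose $q_j<0$. For small $t>0$, we have $x+te_j\in\mathcal K$. Hence $q^Tx\ge-tq_j>0$. ∎

Step 1): By (c), the matrix stays nonsingular. After the first pass, its rows lie in a finite set, and each replacement strictly increases $|\det Q|$. So the algorithm stops. At that point, (c) gives
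$$\|r_i\|_\infty\le1\quad\text{for all }i.\tag{4}$$

Let $\mathcal I$ index the rows with a negative entry. Suppose for contradiction that $m=|\mathcal I|\ge1$. The other $n=K-m$ rows are distinct unit vectors. Let $T$ be the set of the $m$ coordinates that they do not use.

For $i\in\mathcal I$, the column $r_i$ is orthogonal to those unit vectors, so it vanishes outside $T$. Put $t_i=q_i^T\mathbf 1_T$. The identity $RQ\mathbf 1_T=\mathbf 1_T$ reads
$$\sum_{i\in\mathcal I}t_ir_i=\mathbf 1_T.\tag{5}$$
Also, (4) and $Q(\mathbf 1-r_i)=\mathbf 1-e_i$ give
$$\mathbf 1-r_i\in[0,2]^K\setminus\{0\},\qquad q_i^T(\mathbf 1-r_i)=0.\tag{6}$$

Step 2): Consider case (i). Since $\alpha>3$, Lemma 2 shows that, for $i\in\mathcal I$,
$$x\ge0,\quad x\ne0,\quad \|x\|_\infty\le3\nu^Tx\quad\Longrightarrow\quad q_i^Tx>0.\tag{7}$$
Let $\sigma_i=\nu^Tr_i$ and $a_i=\max\{0,-\min_jR_{ji}\}\le1$. By (6) and (7), $3(1-\sigma_i)<1+a_i$. That is,
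$$\sigma_i>\frac{2-a_i}{3}\ge\frac13\qquad(i\in\mathcal I).\tag{8}$$
In particular, $\nu^T\mathbf 1_T\ge\sigma_i>1/3$. Applying (7) to $\mathbf 1_T$ gives $t_i>0$ for all $i\in\mathcal I$.

We have $m\ge2$. Otherwise $r_i$ has a single nonzero entry, which is positive by (8). Then $a_i=0$, and $\max_j\nu_j\ge\sigma_i>2/3$, contrary to assumption.

We claim that $t_i\le1$ for some $i\in\mathcal I$. If not, (5) gives
$$\sum_{i\in\mathcal I}\sigma_i<\sum_{i\in\mathcal I}t_i\sigma_i=\nu^T\mathbf 1_T\le1.$$
By (8), this forces $m=2$, with both $\sigma_i<2/3$ and hence both $a_i>0$. By (5), the two columns cannot be negative in the same coordinate. Relabel so that $\mathcal I=T=\{1,2\}$, $R_{21}=-a_1$ and $R_{12}=-a_2$. Then $\nu_2\ge\sigma_2>1/3$, and
$$\sigma_1\le\nu_1-a_1\nu_2<(2-a_1)/3.$$
This contradicts (8) and proves the claim.

Choose $i\in\mathcal I$ with $t_i\le1$, and set
$$x=\mathbf 1_T-t_ir_i=\sum_{k\in\mathcal I\setminus\{i\}}t_kr_k.$$
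The first expression shows that $x\ge0$. The second shows that $q_i^Tx=0$ and, by (4) and (8), that
$$\|x\|_\infty\le\sum_{k\in\mathcal I\setminus\{i\}}t_k<3\nu^Tx.$$
This contradicts (7).

Step 3): Consider case (ii), and put $p=(K-1)/2$. Lemma 2 shows that, for $i\in\mathcal I$,
$$x\ge0,\quad x\ne0,\quad(\mathbf 1^Tx)^2\ge p\|x\|_2^2\quad\Longrightarrow\quad q_i^Tx>0.\tag{9}$$
Fix $i\in\mathcal I$, and let $y=\mathbf 1^T(\mathbf 1-r_i)$. The vector in (6) has entries in $[0,2]$, and at least $n$ of them equal one. So its squared norm is at most $2y-n$.

By (6) and (9), $y^2<p(2y-n)$, or $(y-p)^2<p(p-n)$. Therefore $n<p$, and $y<p+\sqrt{p(p-n)}\le2p-n/2$. It follows that
$$\mathbf 1^Tr_i=K-y>1+n/2.\tag{10}$$

Next we show that $t_i\ge\lambda:=1/\sqrt{n+1}$. If $n=0$, then $t_i=1$. If $n\ge1$, set $x=\mathbf 1_T-\lambda r_i$. On $T$ we have $|x_j-1|\le\lambda<1$, so
$$\|x\|_2^2\le2\,\mathbf 1^Tx-m(1-\lambda^2)\le\frac{(\mathbf 1^Tx)^2}{m(1-\lambda^2)}.$$
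Since $m=2p+1-n$,
$$m(1-\lambda^2)-p=\frac{(p-n)(n-1)}{n+1}\ge0.$$
Thus (9) applies, and $t_i-\lambda=q_i^Tx>0$.

Together with (10), this gives
$$t_i\,\mathbf 1^Tr_i>\frac{1+n/2}{\sqrt{n+1}}\ge1\qquad(i\in\mathcal I).$$
But (5) says that these $m$ numbers sum to $m$, a contradiction.

In both cases $\mathcal I$ is empty, so $Q$ is a permutation matrix. ∎

### C. Proof of Theorem 2

Let $Q$ be nonsingular with $Q\mathbf 1=\mathbf 1$. The polytope $\{s\in\Delta:Qs\ge0\}$ contains $\mathbf 1/K$ in its relative interior. Take its vertices as columns of $S$. Add enough copies of a suitable point near $\mathbf 1/K$ to make the mean exactly $\mathbf 1/K$.

By Farkas' lemma, the feasible polytope for a row is
$$\mathrm{conv}\{e_1,\dots,e_K,q_1,\dots,q_K\}.$$
If all $|R_{ji}|\le1$, then $q_i$ maximizes $|r_i^Tq|$ over this polytope.

Suppose further that $|R_{ji}|<1$ whenever $e_j\ne q_i$. Then $q_i$ is the unique maximizer, and remains so under small changes of the objective. Every initialization near $Q$ therefore reaches $Q$ in the first pass and stops. It remains to choose $Q$.

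(i) Let $p=\lceil K/3\rceil\ge2$, and choose $T$ with $|T|=p+2\le K$. Set
$$q_i=\frac{\mathbf 1-pe_i}{K-p}\quad(i\in T),\qquad q_j=e_j\quad(j\notin T).$$
The data hull contains every $s\in\Delta$ with $s\le\mathbf 1/p$, so $S$ is $(K/p)$-spread. Direct multiplication gives
$$r_i=\frac{K-p}{2p}(\mathbf 1_T-2e_i)\quad(i\in T),\qquad r_j=e_j-\tfrac12\mathbf 1_T\quad(j\notin T).$$
We have $(K-p)/(2p)\le1$, strictly unless $3\mid K$. Each $q_i$ with $i\in T$ is a vertex, since it is the only generator with a negative $i$th entry. The other rows are unique maximizers, so they are vertices too. Hence ALP can stop at $Q$.

(ii) Normalize a Hadamard matrix so that its first row and column consist of ones. Let $-H$ be the remaining block. Then
$$H\mathbf 1=H^T\mathbf 1=\mathbf 1,\qquad HH^T=(K+1)I-\mathbf 1\mathbf 1^T.$$
For small $t>0$, set $R=(1-t)H+(t/K)\mathbf 1\mathbf 1^T$. All its entries lie in $(-1,1)$. It fixes $\mathbf 1$, and acts on $\mathbf 1^\perp$ as $(1-t)\sqrt{K+1}$ times an orthogonal map. Therefore
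$$\|q_i\|_2^2=\frac1K+\frac{1-1/K}{(1-t)^2(K+1)}\longrightarrow\frac2{K+1}\qquad(t\to0).$$

Since $\gamma^{-2}>(K-1)/2$, we have $\|q_i\|_2^{-2}+\gamma^{-2}\ge K$ for small $t$. So whenever $0<\|x\|_2\le\gamma\mathbf 1^Tx$, the angles that $q_i$ and $x$ make with $\mathbf 1$ sum to at most $\pi/2$. Hence $Qx\ge0$, and $S$ is $\gamma$-scattered. ∎

### D. Proof of Theorem 3

The hypothesis gives Property 1 for the cone $\{x\ge0:\|x\|_\infty\le(8/K)\mathbf 1^Tx\}$. By Farkas' lemma, every update lies in
$$\mathcal F=\mathrm{conv}\{e_j,f_j:1\le j\le K\},\qquad f_j=\tfrac17\left(\tfrac8K\mathbf 1-e_j\right).$$
The negative entries of any $q\in\mathcal F$ have total magnitude at most $\eta=(K-8)/(7K)$. In particular, $\|q\|_1\le9/7$.

Write $h_i=\|r_i\|_\infty$ and $g_i=\max\{h_i-1,0\}$.

Step 1): Suppose that
$$|\mathbf 1^Tr_i|<\tfrac34Kh_i.\tag{11}$$
Then $|r_i^Tf_j|<h_i$ for every $j$. So $|r_i^Tq|<h_i$ for every $q\in\mathcal F$ with a negative entry. By Property 1, the update is a unit vector. It is accepted if the current row has a negative entry, because then $1=r_i^Tq_i<h_i$. Thus, under (11), row $i$ is a unit vector after the visit.

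Step 2): Call a state *regular* if $\sum_ig_i\le K/15+1$. We show that every row of a regular state satisfies (11). Define
$$z=\sum_iq_i\circ(\mathbf 1-r_i)=Q^T\mathbf 1-\mathbf 1,$$
where the equality uses the diagonal of $RQ=I$.

The entries of the $i$th summand add to zero. Its negative entries have total magnitude at most $\eta(2+g_i)+(1+\eta)g_i$. Hence
$$\|z\|_1\le4\eta K+\tfrac{18}7\sum_ig_i.$$
Now $z^Tr_k=1-\mathbf 1^Tr_k$, and $1=q_k^Tr_k\le\frac97h_k$. In a regular state, therefore,
$$\frac{|\mathbf 1^Tr_k|}{h_k}\le\frac97+\|z\|_1\le\frac{26}{35}K-\frac57<\frac34K-\frac57.\tag{12}$$

Step 3): In the first pass, $r_i$ is orthogonal to all previously updated rows. By Property 1(c), the new row is at distance at least $K^{-1/2}$ from their span. From the end of that pass onward, we thus have
$$K^{-K/2}\le|\det Q|\le(9/7)^K.$$

In an irregular state, the expected increase of $\log|\det Q|$ is at least
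$$\frac1K\sum_i\log(1+g_i)\ge\frac1K\log(2+K/15).$$
Let $N_1$ count the updates made in irregular states. Since $(2+K/15)^2\ge4\sqrt{2K/15}\ge\frac97\sqrt K$,
$$\mathbb EN_1\le K^2\,\frac{\log(9\sqrt K/7)}{\log(2+K/15)}\le2K^2.$$

Step 4): Let $m$ be the number of rows that are not unit vectors, and put $H_m=\sum_{j=1}^m1/j$. In a regular state with $m\ge1$, an update decreases $H_m$ by $(m/K)(1/m)=1/K$ in expectation.

If row $i$ is a unit vector, then $r_i$ has at most $m+1$ nonzero entries. So (11) holds for that row unless $m+1\ge3K/4$. Any update therefore increases $H_m$ by at most $4/(3K)$.

Let $N_0$ count the updates in regular states with $m\ge1$. Summing expected changes over a finite horizon and passing to the limit gives
$$\frac{\mathbb EN_0}{K}\le H_K+\frac4{3K}\,\mathbb EN_1.$$
Thus $\mathbb E(N_0+N_1)\le KH_K+\frac{14}3K^2\le6K^2$.

When $m=0$, the matrix is a permutation. No further update is accepted, since $\|q\|_\infty\le1$ on $\mathcal F$. ∎

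### E. Proof of Proposition 2

The correct solution satisfies (a), since the capped simplex meets every facet of $\Delta$ in full dimension. It satisfies (b), since the cone over the capped simplex contains $\mathbf 1\pm e_i$.

Conversely, let $B=AR$ satisfy both conditions. The columns of $Q$ and $R$ sum to one. Each row of $Q$ is a positive multiple of a point of the set $\mathcal F$ from Appendix D, and these multiples sum to $K$. So the negative entries of $Q$ have total magnitude at most $\eta K$.

Let $v=R\mathbf 1$, so that $\mathbf 1^Tv=K$. Condition (b) gives $|R_{ji}|\le v_j$, and hence $v>0$. Define $x_i\in[0,2]^K$ by $(x_i)_j=1-R_{ji}/v_j$. Then
$$\sum_iQ_{ij}(x_i)_j=1-1/v_j.\tag{13}$$
Since $1-v_j\le1/v_j-1$, this yields $\sum_j\max\{1-v_j,0\}\le2\eta K$. Thus $\|v-\mathbf 1\|_1\le4\eta K$, and
$$K-\mathbf 1^Tx_i=1+\sum_j\frac{R_{ji}}{v_j}(1-v_j)\le1+4\eta K<\frac34K.$$
It follows that $f_j^Tx_i>0$ for all $j$. So $q_i^Tx_i\ge0$, with strict inequality if $q_i$ has a negative entry.

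On the other hand, (13) gives $\sum_iq_i^Tx_i=K-\sum_j1/v_j\le0$. Therefore $Q\ge0$.

By (a), each $q_i$ spans an extreme ray of the dual of $\mathrm{cone}(S)$. That dual contains every $e_j$, so $q_i$ is a multiple of a unit vector. The column sums make $Q$ a permutation matrix. ∎

### F. Proofs of Theorem 4 and Lemma 1

*Proof of Theorem 4*: It suffices to verify Property 1, in the coordinates of Appendix B. When $|D|\le d$, every point of $\mathcal P_D$ is nonnegative on $\mathcal K$. Since $\mathbf 1$ is interior to $\mathcal K$, the set $\mathcal P_D$ is a polytope. It contains zero, and its other vertices satisfy $\mathbf 1^Tq=1$. There are finitely many such vertices over all $D$.

We claim that, for either sign of the objective, the computed vector is at least as large as every $e_j$ in the chosen order. For the exhaustive update, take $D$ to be the set of outliers. For the peeling update, there are two cases.

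- Some deleted basis contains no outlier. Every $e_j$ satisfies its constraints, so the maximum at that stage is at least $e_j$. Later deletions cannot lower it.
- Every deleted basis contains an outlier. The bases are disjoint, so all outliers have been deleted. Every $e_j$ is then feasible at the end.

The claim gives (c). The returned vertex is therefore nonzero, which gives (a). If it is nonnegative, it is a convex combination of unit vectors and is at least as large as each of them. It must then equal one of them, which gives (b). ∎

*Proof of Lemma 1*: The leverage of $x$ is the least $t$ such that $(w^Tx)^2\le t\|w^TX\|_2^2$ for all $w$. Adding columns cannot increase it, so no inlier is deleted.

Let $X'$ be the surviving matrix. For every $w$, its outliers contribute at most $N_o\tau\|w^TX'\|_2^2$ to $\|w^TX'\|_2^2$. Every surviving column therefore satisfies
$$(w^Tx)^2\le\frac{\tau}{1-N_o\tau}\,\|w^TAS\|_2^2.\tag{14}$$
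Taking $w\perp\mathrm{range}(A)$ shows that $x=Ao$ for some $o$. The appended row gives $\mathbf 1^To=1$.

Let $S_j$ be row $j$ of $S$. The leverage bound gives $\|S_j\|_\infty\le\sqrt\tau\|S_j\|_2$. Together with $\|S_j\|_2^2\le\|S_j\|_\infty\|S_j\|_1$, this yields $\|S_j\|_2\le\sqrt\tau\,L\nu_j^0$.

Apply (14) with $w^TA=e_j^T$. The surviving outliers change the $j$th coefficient sum $L\nu_j^0$ by at most $\delta L\nu_j^0$. Dividing by the number of survivors, which is at least $L$, completes the proof. ∎

### G. Proof of Proposition 3

We use the notation of Appendix D.

Step 1): In normalized coordinates, each shifted inlier lies between $\bar s$ and $\bar s+2\epsilon\mathbf 1$, where $\bar s$ is the corresponding column of $\bar S$. In particular, it is nonnegative. So Property 1(c) holds for the perturbed objective $\tilde r$, by the argument of Appendix F.

Suppose $q$ is nonnegative on the retained shifted inliers. Since $\mathbf 1^T\bar s\ge1$, the vector $q+2\epsilon\|q\|_1\mathbf 1$ is nonnegative on the corresponding columns of $\bar S$. It therefore lies in $\mathrm{cone}(\mathcal F)$, which gives
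$$\|q\|_1\le\tfrac97\mathbf 1^Tq+O(K\epsilon)\|q\|_1.$$
So the linear programs are bounded, and every update is within $\zeta=O(K\epsilon)$ of $\mathcal F$ in $\ell_1$.

The perturbation satisfies $\|\tilde r-r_i\|_\infty\le h_i/(10N)$. As $\|q\|_1\le2$, every update satisfies
$$|r_i^Tq|\ge\left(1-\tfrac3{10N}\right)h_i.\tag{15}$$
Step 3 of Appendix D now applies with a loss of at most $2/N$ per update. It gives $\mathbb EN_1=O(K^2)$, with a constant independent of $C_0$.

Step 2): In a regular state, the bound (12) changes by $O(K\zeta+K/N)$. Hence, for both $r=r_i$ and $r=\tilde r$,
$$|\mathbf 1^Tr|\le\left(\tfrac34K-\tfrac12\right)\|r\|_\infty,\qquad |r^Tf_j|\le\left(1-\tfrac4{7K}\right)\|r\|_\infty.$$
Applied to the current row, this gives $1\le(1+\zeta)h_i$. By (15), the update is accepted.

For $j\ne k$, each variable $\tilde r_j\pm\tilde r_k$ has conditional density $O(\kappa\sqrt K/(\xi h_i))$. Put $\beta=c_1/(N^2K^3\kappa^2)$, with $c_1$ a small constant. Call an update *exceptional* if two of the numbers $|\tilde r_j|$ differ by less than $\beta h_i$. By a union bound, an exceptional update occurs among the $N$ updates with probability at most $0.05$.

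Consider a non-exceptional update in a regular state. All generators of $\mathcal F$ except one unit vector have absolute objective value at most $(1-\beta/2)\|\tilde r\|_\infty$. The new row is therefore within
$$\theta=O(\zeta/\beta)=O(K^{10}\kappa^2\epsilon)$$
of that unit vector. For small $c_0$, we have $\theta\le1/(100K)$.

Step 3): Let $m$ count the rows farther than $\theta$ from every unit vector, and follow the process up to the first exceptional update. The count $m$ can increase only in irregular states, by one at a time. In a regular state with $m\ge1$, a counted row is chosen with probability at least $1/K$. Such a choice can occur at most $K+N_1+1$ times.

So the expected number of updates in states that are irregular, or have $m\ge1$, is $O(K^3)$. Choose $C_0$ large and apply Markov's inequality. With probability at least $0.9$, no update is exceptional and a regular state with $m=0$ is reached.

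In that state, two rows cannot be close to the same unit vector. Otherwise $1=r_i^T(q_i-q_k)\le2\theta h_i<1$, since $h_i\le K/15+2$. So every row is within $\theta$ of the corresponding row of a permutation matrix $\Pi$.

For any such $Q$, a Neumann series shows that the entries of $R-\Pi^T$ have magnitude at most $2\theta$. The state is thus regular, and the next update is within $\theta$ of the same unit vector. The conclusion therefore persists to the last update. ∎
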